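# A Short Convergence Proof for an Accelerated Tseng Method in Reflexive Banach Spaces, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jude, Ugwunnadi, Ali and Aphane stated a strong convergence theorem for an inertial Tseng method with Bregman distances. The method solves a pseudomonotone variational inequality together with fixed point and inclusion problems. We show by examples that the theorem is false as printed. Its proof uses three properties that its hypotheses do not imply: demiclosedness of the fixed point mappings, and quasi-nonexpansiveness and a closedness property of the forward–backward mappings. With these three properties added, none of which can be dropped, we give a short proof of the full conclusion. The proof needs no preliminary boundedness argument, no gauge of uniform convexity and no lemma of Maingé type. We also verify the two forward–backward properties, for step sizes in explicit ranges, when the forward operators are cocoercive, and when they are Bregman inverse strongly monotone and share a zero with the backward operator.

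**2020 Mathematics Subject Classifications:** 47H05, 47H09, 47J25

**Key Words and Phrases:** Tseng's method, Halpern iteration, inertial term, Bregman distance, pseudomonotone operator, strong convergence.

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. The variational inequality for $F:E\to E^*$ asks for a point of

$$VI(C,F)=\{q\in C:\ \langle Fq,z-q\rangle\ge0\ \text{ for all } z\in C\}.$$

Suppose we are also given maximal monotone operators $A,G$, mappings $B_1,\dots,B_N:E\to E^*$, and mappings $T_1,\dots,T_M:E\to E$. We seek a point of

$$\Gamma=VI(C,F)\cap A^{-1}0\cap\bigcap_{j=1}^M \operatorname{Fix}T_j\cap\bigcap_{i=1}^N(B_i+G)^{-1}0. \tag{1}$$

Tseng's method [2] treats the variational inequality with one projection per step. Halpern's anchoring [3] is the usual way to obtain strong convergence, and inertial terms go back to Polyak [4]. Jolaoso, Shehu and Cho [5] studied a self-adaptive Bregman version of Tseng's method with fixed point constraints.

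Recently, Jude, Ugwunnadi, Ali and Aphane [1] proposed Algorithm 1 below for problem (1). Their Theorem 1 asserts that the iterates converge strongly to the Bregman projection of the anchor onto $\Gamma$. The proof draws on eleven preliminary lemmas and runs through some eighty numbered displays.

The shortest arguments we know for results of this kind treat a general strongly quasi-nonexpansive sequence of mappings. See Aoyama, Kimura and Kohsaka [6] for smooth, uniformly convex spaces, and Khatibzadeh and Mohebbi [7] for Hadamard spaces. These arguments first prove that the iterates are bounded. They then select indices by the lemma of Maingé [8] or that of Saejung and Yotkaew [9]. This suggests two questions.

(i) Which hypotheses does Algorithm 1 need?

(ii) Can its convergence be proved without those two stages?

Concerning (i), **Theorem 1 of [1] is false as printed**, so some correction is unavoidable. Its proof uses the three properties (H1)–(H3) of Section 3. The first is not assumed in [1]. The other two are drawn from [1, Lemma 1], which is quoted there from [10] and is false in the stated generality. We add these three properties and nothing else. Section 5 shows that none can be dropped, and Section 4 proves (H2) and (H3) for two classes of operators.

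Under these hypotheses the answer to (ii) is yes. We collect the losses of one iteration in a single residual. At any indices that could obstruct convergence, one inequality forces both boundedness and a vanishing residual. A weak limit along these indices would then be a point of $\Gamma$ nearer to the anchor than the projection, which is impossible.

Several ingredients are known.

- Identity (4) is the three-point identity of [11]. Identity (5) is a dual form of the familiar decomposition of a Bregman distance about a mean; compare [12].
- Comparing distances to the anchor by lower semicontinuity appears in [7].
- Moving a residual, divided by the anchoring parameter, into the error term is a device we recall from Hilbert space work on split problems, in the line of [13]. The final recursion is the one in Xu's lemma [14].
- Lemma 3 streamlines the arguments of [15, 16], and estimate (10) is the usual one for Tseng's step.

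The contribution here is the arrangement that removes the two stages above, together with the correction of the statement.

## 2. Preliminaries

Throughout, $f:E\to\mathbb R$ is a strongly coercive Legendre function that is bounded on bounded sets. Its Bregman distance is

$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

We assume that $f$ is strongly convex with constant $\beta>0$:

$$D(x,y)\ge\tfrac\beta2\|x-y\|^2,\qquad\text{and hence}\qquad \langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\beta\|x-y\|^2. \tag{2}$$

We also assume that $f$ is uniformly Fréchet differentiable on bounded sets. This means that $D(y+h,y)=o(\|h\|)$ as $h\to0$, uniformly for $y$ in any bounded set.

The following standard facts make the algorithm well defined.

- The map $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$ [17].
- For maximal monotone $A$ and $r>0$, the resolvent $\operatorname{Res}^f_{rA}=(\nabla f+rA)^{-1}\circ\nabla f$ is single-valued and defined on all of $E$ [18].
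- If $K$ is nonempty, closed and convex, then $D(\cdot,x)$ has a unique minimizer $y=\operatorname{Proj}^f_Kx$ on $K$, and [19]

$$\langle\nabla f(x)-\nabla f(y),z-y\rangle\le0\qquad(z\in K). \tag{3}$$

**Definition 1.** Let $F,B:E\to E^*$ and $T:E\to E$.

(i) $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

(ii) $T$ is *$(\nu,0)$-Bregman demigeneralized* if $\operatorname{Fix}T\ne\emptyset$ and $\langle\nabla f(x)-\nabla f(Tx),x-p\rangle\ge(1-\nu)D(x,Tx)$ for all $x\in E$ and $p\in\operatorname{Fix}T$.

(iii) $I-T$ is *demiclosed at zero* if $q_k\rightharpoonup q$ and $q_k-Tq_k\to0$ imply $Tq=q$.

(iv) $B$ is *Bregman inverse strongly monotone* if $\langle Bx-By,Vx-Vy\rangle\ge0$ for all $x,y$, where $V=\nabla f^*\circ(\nabla f-B)$.

(v) $B$ is *$\gamma$-cocoercive*, with $\gamma>0$, if $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ for all $x,y$.

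**Lemma 1.** (i) *For all $p,x,y\in E$,*

$$D(p,y)=D(p,x)-D(y,x)+\langle\nabla f(y)-\nabla f(x),y-p\rangle. \tag{4}$$

(ii) *If $\nabla f(y)=\sum_k c_k\nabla f(q_k)$ is a finite convex combination, then*

$$D(p,y)=\sum_kc_k\,[D(p,q_k)-D(y,q_k)]. \tag{5}$$

(iii) *$\nabla f$ is uniformly continuous on bounded sets* (compare [20]).

*Proof.* Expanding the definition of $D$ gives (4). Averaging (4) over $x=q_k$ gives (5). For (iii), let $\|h\|=\|x-y\|>0$. By convexity,

$$\langle\nabla f(x)-\nabla f(y),h\rangle\le D(x+h,y)-D(x,y)\le D(x+h,y).$$

The right side is $o(\|x-y\|)$, uniformly for bounded $y$. Divide by $\|h\|$ and take the supremum over $h$. ∎

**Lemma 2.** *Let $A$ be maximal monotone and $J=\operatorname{Res}^f_{rA}$. Let $T$ be $(\nu,0)$-Bregman demigeneralized with $\nu\le0$.*

(i) *$D(p,Jx)\le D(p,x)-D(Jx,x)$ for $p\in A^{-1}0$.*

(ii) *$D(p,Tx)\le D(p,x)$ for $p\in\operatorname{Fix}T$.*

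(iii) *If $q_k\rightharpoonup q$, $g_k\in Aq_k$ and $g_k\to0$, then $0\in Aq$.*

*Proof.* (i) We have $\nabla f(x)-\nabla f(Jx)\in rA(Jx)$. By monotonicity, the last term of (4) with $y=Jx$ is nonpositive.

(ii) By (4), $D(p,x)=D(p,Tx)-D(x,Tx)+\langle\nabla f(x)-\nabla f(Tx),x-p\rangle\ge D(p,Tx)-\nu D(x,Tx)$.

(iii) For $g\in Ax$ we have $\langle g,x-q\rangle=\lim_k\langle g-g_k,x-q_k\rangle\ge0$. Maximality gives $0\in Aq$. ∎

**Lemma 3.** *Let $F:E\to E^*$ be continuous and pseudomonotone.*

(i) *$VI(C,F)=\{q\in C:\langle Fz,z-q\rangle\ge0\text{ for all }z\in C\}$. In particular, this set is closed and convex.*

(ii) *Suppose also that $F$ is weakly sequentially continuous or monotone. If $y_k\in C$, $y_k\rightharpoonup q$, and $\liminf_k\langle Fy_k,z-y_k\rangle\ge0$ for every $z\in C$, then $q\in VI(C,F)$.*

*Proof.* (i) Pseudomonotonicity gives one inclusion. For the other, replace $z$ by $q+s(z-q)$, divide by $s$, and let $s\downarrow0$.

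(ii) The set $C$ is weakly closed, so $q\in C$. Fix $z\in C$. By (i), it suffices to show that $\langle Fz,z-q\rangle\ge0$. If $F$ is monotone, this follows from $\langle Fz,z-y_k\rangle\ge\langle Fy_k,z-y_k\rangle$.

Now let $F$ be weakly sequentially continuous. If $Fq=0$, then $q\in VI(C,F)$ already. Otherwise choose $h$ with $\langle Fq,h\rangle>0$. For $s>0$,

$$\liminf_k\langle Fy_k,z+sh-y_k\rangle\ge s\langle Fq,h\rangle>0.$$

Hence $\langle F(z+sh),z+sh-y_k\rangle\ge0$ for large $k$. Let $k\to\infty$ and then $s\downarrow0$. ∎

## 3. Main Results

We work under the following assumptions.

**(A1)** $E$ is a real reflexive Banach space and $C\subset E$ is nonempty, closed and convex. The operators $A,G:E\to2^{E^*}$ are maximal monotone, and $B_1,\dots,B_N$ map $E$ into $E^*$.

**(A2)** $F:E\to E^*$ is pseudomonotone and $L$-Lipschitz. It is also weakly sequentially continuous or monotone.

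**(A3)** Each $T_j:E\to E$ is $(\nu_j,0)$-Bregman demigeneralized with $\nu_j\le0$.

**(A4)** The set $\Gamma$ in (1) is nonempty.

**(A5)** $f$ is as in Section 2.

**(A6)** For some constants $a,b,\rho>0$, the parameters satisfy:

- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- $\psi_n>0$ and $\psi_n/\alpha_n\to0$;
- $a\le\beta_n<1$, $r_n\ge b$ and $\tau_n>0$;
- $\varphi_j>0$ and $\sum_j\varphi_j=1$;
- $\eta_n,\delta_n,\xi_n,\sigma_{i,n}\ge\rho$ and $\eta_n+\delta_n+\xi_n+\sum_i\sigma_{i,n}=1$.

The assumptions of [1] imply these. That paper also requires $E$ to be smooth and strictly convex, each $B_i$ to be Bregman inverse strongly monotone, $\nu_j<0$, and some upper bounds on the parameters. It writes $B_i:C\to E$, but its algorithm evaluates $\nabla f-\tau_nB_i$ at points that may lie outside $C$, so we read this as $B_i:E\to E^*$.

Put

$$J_n=\operatorname{Res}^f_{r_nA},\qquad S_{i,n}=\operatorname{Res}^f_{\tau_nG}\circ\nabla f^*\circ(\nabla f-\tau_nB_i).$$

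Directly from the definitions, $\operatorname{Fix}J_n=A^{-1}0$ and $\operatorname{Fix}S_{i,n}=(B_i+G)^{-1}0$. The three added hypotheses are as follows.

**(H1)** Each $I-T_j$ is demiclosed at zero.

**(H2)** $D(p,S_{i,n}x)\le D(p,x)$ for all $p\in\Gamma$, $x\in E$, $i$ and $n$.

**(H3)** For each $i$: if $n_k\to\infty$, $q_k\rightharpoonup q$ and $q_k-S_{i,n_k}q_k\to0$, then $0\in(B_i+G)q$.

The proof in [1] uses (H2) in its displays (49) and (57). It uses (H1) and (H3) in the paragraph after its display (103).

**Algorithm 1** ([1]). Choose $\lambda_1>0$, $\mu\in(0,\beta)$, $\theta\in(0,1)$ and $u,x_0,x_1\in E$. For $n\ge1$, choose $\theta_n\in[0,\theta]$ with $\theta_n\|\nabla f(x_n)-\nabla f(x_{n-1})\|\le\psi_n$, and compute

$$\begin{aligned}
\nabla f(u_n)&=\nabla f(x_n)+\theta_n(\nabla f(x_n)-\nabla f(x_{n-1})),\\
y_n&=\operatorname{Proj}^f_C\nabla f^*(\nabla f(u_n)-\lambda_nFu_n),\\
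\nabla f(z_n)&=\nabla f(y_n)-\lambda_n(Fy_n-Fu_n),\\
\nabla f(w_n)&=(1-\beta_n)\nabla f(z_n)+\beta_n\textstyle\sum_j\varphi_j\nabla f(T_jz_n),\\
\nabla f(t_n)&=\eta_n\nabla f(z_n)+\delta_n\nabla f(u_n)+\xi_n\nabla f(w_n)+\textstyle\sum_i\sigma_{i,n}\nabla f(S_{i,n}w_n),\\
v_n&=J_nt_n,\\
\nabla f(x_{n+1})&=\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(v_n).
\end{aligned}$$

If $Fu_n\ne Fy_n$, set $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|u_n-y_n\|/\|Fu_n-Fy_n\|\}$. Otherwise set $\lambda_{n+1}=\lambda_n$.

**Remark 1.** Under (A1)–(A6) and (H2), the set $\Gamma$ is closed and convex, so $\operatorname{Proj}^f_\Gamma u$ is defined. To see this, for $U:E\to E$ put

$$K_U=\{p:D(p,Ux)\le D(p,x)\text{ for all }x\}.$$

Each defining inequality is affine and continuous in $p$, so $K_U$ is closed and convex. Taking $x=p$ shows that $K_U\subset\operatorname{Fix}U$. By Lemma 2 and (H2), $\Gamma\subset K_U$ when $U$ is $J_1$, $T_j$ or $S_{i,1}$. Thus $\Gamma$ is the intersection of these sets with $VI(C,F)$, which is closed and convex by Lemma 3(i).

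The step sizes decrease and satisfy $\lambda_n\ge\min\{\lambda_1,\mu/L\}$. Consequently

$$\inf_n\lambda_n>0,\qquad \lambda_n/\lambda_{n+1}\to1,\qquad \lambda_{n+1}\|Fu_n-Fy_n\|\le\mu\|u_n-y_n\|. \tag{6}$$

By (3),

$$\langle\nabla f(u_n)-\nabla f(y_n),z-y_n\rangle\le\lambda_n\langle Fu_n,z-y_n\rangle\qquad(z\in C). \tag{7}$$

Define the residual of the $n$th iteration by

$$\begin{aligned}R_n={}&D(y_n,u_n)+D(z_n,y_n)+D(t_n,z_n)+D(v_n,t_n)+D(x_{n+1},v_n)\\&+D(t_n,w_n)+\sum_jD(w_n,T_jz_n)+\sum_iD(t_n,S_{i,n}w_n).\end{aligned} \tag{8}$$

The next two lemmas say that each iteration loses a fixed multiple of $R_n$, and that $R_n$ detects membership in $\Gamma$.

**Lemma 4.** *Assume (A1)–(A6) and (H2). There is $c>0$ such that, for $p\in\Gamma$ and all large $n$,*

$$D(p,x_{n+1})\le(1-\alpha_n)[D(p,u_n)-cR_n]+\alpha_n[D(p,u)-D(x_{n+1},u)]. \tag{9}$$

*Proof.* Put $P_n=D(y_n,u_n)+D(z_n,y_n)$. Two applications of (4) give

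$$D(p,z_n)=D(p,u_n)-P_n+\langle\nabla f(y_n)-\nabla f(u_n),y_n-p\rangle-\lambda_n\langle Fy_n-Fu_n,z_n-p\rangle.$$

Pseudomonotonicity gives $\langle Fy_n,y_n-p\rangle\ge0$. So, by (7), the first pairing is at most $\lambda_n\langle Fy_n-Fu_n,y_n-p\rangle$. By (6) and (2), the last two terms together are therefore at most

$$\lambda_n\langle Fy_n-Fu_n,y_n-z_n\rangle\le\frac{\mu\lambda_n}{\lambda_{n+1}}\|y_n-u_n\|\,\|y_n-z_n\|\le\frac{\mu\lambda_n}{\beta\lambda_{n+1}}P_n.$$

With $\kappa=\frac12(1-\mu/\beta)$, it follows that for large $n$,

$$D(p,z_n)\le D(p,u_n)-\kappa P_n. \tag{10}$$

Apply (5) to $w_n$ and use Lemma 2(ii). With $\varphi=\min_j\varphi_j$, this gives

$$D(p,w_n)\le D(p,u_n)-\kappa P_n-a\varphi\sum_jD(w_n,T_jz_n). \tag{11}$$

By (10), (11) and (H2), each point $q$ averaged in $t_n$ satisfies $D(p,q)\le D(p,u_n)$, and each has weight at least $\rho$. Applying (5) to $t_n$ yields

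$$D(p,t_n)\le D(p,u_n)-\rho\Big[\kappa P_n+a\varphi\sum_jD(w_n,T_jz_n)+D(t_n,z_n)+D(t_n,w_n)+\sum_iD(t_n,S_{i,n}w_n)\Big].$$

Finally, Lemma 2(i) and (5) give

$$\begin{aligned}D(p,v_n)&\le D(p,t_n)-D(v_n,t_n),\\ D(p,x_{n+1})&=(1-\alpha_n)[D(p,v_n)-D(x_{n+1},v_n)]+\alpha_n[D(p,u)-D(x_{n+1},u)].\end{aligned}$$

The last three relations prove (9) with $c=\rho\min\{\kappa,a\varphi\}$. ∎

**Lemma 5.** *Assume (A1)–(A6), (H1) and (H3). If $R_n\to0$ and $x_{n+1}\rightharpoonup q$ along an infinite set of indices, then $q\in\Gamma$.*

*Proof.* All limits are taken along the given indices. The pairs in (8) connect the points

$$u_n,\ y_n,\ z_n,\ w_n,\ t_n,\ v_n,\ x_{n+1},\ T_jz_n,\ S_{i,n}w_n.$$

By (2), the distance between any two of them tends to zero. Hence all are bounded and converge weakly to $q$. By Lemma 1(iii), the differences of their images under $\nabla f$ also tend to zero.

Now (H1) gives $T_jq=q$, and (H3) gives $0\in(B_i+G)q$. The elements $r_n^{-1}(\nabla f(t_n)-\nabla f(v_n))\in Av_n$ tend to zero, so $0\in Aq$ by Lemma 2(iii). Lastly, (7) says that for $z\in C$,

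$$\langle Fy_n,z-y_n\rangle\ge\big\langle\lambda_n^{-1}(\nabla f(u_n)-\nabla f(y_n))+Fy_n-Fu_n,\ z-y_n\big\rangle.$$

The right side tends to zero, so $q\in VI(C,F)$ by Lemma 3(ii). ∎

**Theorem 1.** *Assume (A1)–(A6) and (H1)–(H3). Then the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $p=\operatorname{Proj}^f_\Gamma u$.*

*Proof.* We have $\|\nabla f(u_n)-\nabla f(x_n)\|\le\psi_n$. By (4), (2) and the inequality $s\le\frac\beta2s^2+\frac1{2\beta}$,

$$D(p,u_n)\le D(p,x_n)+\psi_n\|u_n-p\|\le D(p,x_n)+\psi_nD(p,u_n)+\frac{\psi_n}{2\beta}.$$

For large $n$ we have $\psi_n\le\alpha_n/2$, and so $1-\alpha_n\le(1-\alpha_n/2)(1-\psi_n)$. Thus (9) gives, for large $n$,

$$D(p,x_{n+1})\le\Big(1-\frac{\alpha_n}2\Big)D(p,x_n)+\alpha_ns_n, \tag{12}$$

where

$$s_n=D(p,u)-D(x_{n+1},u)-\frac{c(1-\alpha_n)}{\alpha_n}R_n+\frac{\psi_n}{2\beta\alpha_n}.$$

Fix $\varepsilon>0$. We claim that $s_n<\varepsilon$ for all large $n$. If not, then since $\psi_n/\alpha_n\to0$, infinitely many $n$ satisfy

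$$D(x_{n+1},u)+\frac{c(1-\alpha_n)}{\alpha_n}R_n\le D(p,u)-\frac\varepsilon2. \tag{13}$$

Both terms on the left are nonnegative. So along these indices $x_{n+1}$ is bounded, by (2), and $R_n\to0$, because $\alpha_n\to0$. By reflexivity, a subsequence of these $x_{n+1}$ converges weakly to some $q$, and $q\in\Gamma$ by Lemma 5. The function $D(\cdot,u)$ is convex and continuous, hence weakly lower semicontinuous. Therefore (13) gives $D(q,u)<D(p,u)$, contrary to the definition of $p$. This proves the claim.

For large $n$, (12) now gives

$$D(p,x_{n+1})-2\varepsilon\le\Big(1-\frac{\alpha_n}2\Big)\big(D(p,x_n)-2\varepsilon\big).$$

Since $\sum_n\alpha_n=\infty$, iteration yields $\limsup_nD(p,x_n)\le2\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to p$ by (2). ∎

**Remark 2.** By (4), a Bregman quasi-nonexpansive mapping is $(0,0)$-Bregman demigeneralized. Since (A2) allows monotone $F$ without weak continuity, Theorem 1 also contains [1, Corollary 1], with (H1)–(H3) added.

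## 4. Application

### 4.1. Application to inverse strongly monotone operators

We now derive (H2) and (H3) from conditions on the operators. The estimate in case (a) is standard; compare [21, Proposition 2.1].

**Proposition 1.** *Assume (A1), (A4), (A5) and $\inf_n\tau_n>0$. Fix $i$, and write $B=B_i$ and $S_n=S_{i,n}$. Then (H2) and (H3) hold for this $i$ in each of the following cases.*

(a) *$B$ is $\gamma$-cocoercive and $\tau_n\le2\beta\gamma$.*

(b) *$B$ is Bregman inverse strongly monotone, $B^{-1}0\cap G^{-1}0\ne\emptyset$, and $\tau_n\le1$.*

(c) *(H2) holds for this $i$, and $I-S_1$ is demiclosed at zero.*

*Proof.* By definition,

$$\tau_n^{-1}(\nabla f(x)-\nabla f(S_nx))-Bx\in G(S_nx). \tag{14}$$

Let $q_k\rightharpoonup q$ be as in (H3), and put $q_k'=S_{n_k}q_k$. Then $q_k'\rightharpoonup q$ and $\nabla f(q_k)-\nabla f(q_k')\to0$. By (14), there are $g_k\in Gq_k'$ with $g_k+Bq_k\to0$.

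(a) Let $p\in\Gamma$, so that $-Bp\in Gp$. By (4), (14) and the monotonicity of $G$,

$$D(p,S_nx)\le D(p,x)-D(S_nx,x)-\tau_n\langle Bx-Bp,S_nx-p\rangle.$$

Cocoercivity gives

$$-\langle Bx-Bp,S_nx-p\rangle\le\|Bx-Bp\|\,\|S_nx-x\|-\gamma\|Bx-Bp\|^2\le\frac{\|S_nx-x\|^2}{4\gamma}.$$

Since $\tau_n/(4\gamma)\le\beta/2$, (H2) follows from (2).

The operator $B$ is Lipschitz, so $g_k+Bq_k'\to0$. In a reflexive space, the sum of a maximal monotone operator and an everywhere defined continuous monotone operator is maximal monotone [22]. Lemma 2(iii), applied to $B+G$, gives (H3).

(b) Let $V=\nabla f^*\circ(\nabla f-B)$, so that $Bx=\nabla f(x)-\nabla f(Vx)$. Let $p$ be a common zero of $B$ and $G$. Then $\langle Bx,Vx-p\rangle\ge0$, and (4) gives $D(p,Vx)\le D(p,x)-D(Vx,x)$. Also,

$$\nabla f(x)-\tau_nBx=(1-\tau_n)\nabla f(x)+\tau_n\nabla f(Vx).$$

Hence (5) and Lemma 2(i) give

$$\tau_nD(Vx,x)\le D(p,x)-D(p,S_nx). \tag{15}$$

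Taking $x\in\operatorname{Fix}S_n$ shows that every zero of $B+G$ is a common zero of $B$ and $G$. Thus (15) holds for all $p\in\Gamma$, which proves (H2).

For (H3), combine (15) with (4):

$$\tau_{n_k}D(Vq_k,q_k)\le\langle\nabla f(q_k)-\nabla f(q_k'),q_k-p\rangle\to0.$$

So $Vq_k-q_k\to0$, and then $Bq_k\to0$ by Lemma 1(iii). Therefore $g_k\to0$, and $0\in Gq$ by Lemma 2(iii). Passing to the limit in $\langle Bq-Bq_k,Vq-Vq_k\rangle\ge0$ gives $\langle\nabla f(q)-\nabla f(Vq),q-Vq\rangle\le0$. By (2), $Vq=q$, that is, $Bq=0$.

(c) The operator $\nabla f+\tau_1G$ is $\beta$-strongly monotone. Comparing its values at $S_1q_k$ and $q_k'$ gives

$$\beta\|S_1q_k-q_k'\|\le\|\nabla f(q_k)-\nabla f(q_k')-\tau_1(Bq_k+g_k)\|\to0.$$

Hence $q_k-S_1q_k\to0$, and so $q\in\operatorname{Fix}S_1$. ∎

By case (c), (H2) and (H3) hold whenever $\inf_n\tau_n>0$ and the conclusions of [1, Lemma 1] are true for the given operators.

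**Corollary 1.** *Assume (A1)–(A6), (H1) and $\inf_n\tau_n>0$, and let each $B_i$ be Bregman inverse strongly monotone. Then $x_n\to\operatorname{Proj}^f_\Gamma u$ in each of the following cases.*

(i) *$E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, and $\tau_n\le2$.*

(ii) *$B_i^{-1}0\cap G^{-1}0\neq\emptyset$ for every $i$, and $\tau_n\le1$.*

*Proof.* In case (i), Definition 1(iv) says that $B_i$ is $1$-cocoercive, and (2) holds with constant $1$. Apply Theorem 1 with Proposition 1(a) in case (i), and with Proposition 1(b) in case (ii). ∎

### 4.2. Application to a convex minimization problem

Let $g:E\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $h:E\to\mathbb R$ be convex and differentiable with $\gamma$-cocoercive gradient, and suppose that $g+h$ has a minimizer. Take

$$M=N=1,\quad C=E,\quad F=0,\quad A=0,\quad T_1=I,\quad G=\partial g,\quad B_1=\nabla h.$$

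The operator $\partial g$ is maximal monotone [23], and $\Gamma=\operatorname{argmin}(g+h)$. Assume (A5), (A6), $\inf_n\tau_n>0$ and $\tau_n\le2\beta\gamma$. By Proposition 1(a) and Theorem 1, the iterates converge strongly to the minimizer of $g+h$ at which $D(\cdot,u)$ is least.

## 5. Counterexamples and Comparison

Each example below satisfies all the printed assumptions of [1, Theorem 1] and two of (H1)–(H3), yet the conclusion fails. In all three we take $M=N=1$, $F=0$, $A=0$, $\beta=1$ and

$$\theta_n=0,\quad \mu=\beta_n=\tfrac12,\quad r_n=1,\quad \eta_n=\delta_n=\xi_n=\sigma_{1,n}=\tfrac14,\quad \alpha_n=\tfrac1{n+1},\quad \psi_n=\tfrac1{(n+2)^2}.$$

Then $u_n=y_n=z_n=x_n$ whenever $x_n\in C$, and $v_n=t_n$.

**Example 1** (failure of (H1)). Let $E=C=\mathbb R$, $f(x)=x^2/2$, $B_1=G=0$ and $\tau_n=1$. Define

$$T_1x=\begin{cases}x/2,&x\le1,\\ (x+1)/2,&x>1.\end{cases}$$

Then $\Gamma=\operatorname{Fix}T_1=\{0\}$. Since $T_1x$ lies between $0$ and $x$, we have $x(x-T_1x)\ge(x-T_1x)^2$. So $T_1$ is $(-1,0)$-Bregman demigeneralized.

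Take $u=x_0=x_1=2$. Every step preserves the interval $(1,\infty)$, so $x_n\not\to0$.

**Example 2** (failure of (H3)). Let $E=C=\mathbb R$, $f(x)=x^2/2$, $T_1=B_1=I$, $G=0$ and $\tau_n=\alpha_n$. Then $\Gamma=\{0\}$ and $S_{1,n}x=(1-\alpha_n)x$.

With $u=x_0=x_1=1$, the iteration is

$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\alpha_n/4)x_n.$$

Since $(1-\alpha_n)(1-\alpha_n/4)\ge1-2\alpha_n$, induction gives $x_n\ge\frac12$ for all $n$.

The last example shows that restricting the step size does not repair the statement of [1].

**Example 3** (failure of (H2)). Let $E=\mathbb R^2$, with points $x=(\zeta_1,\zeta_2)$. Let $T_1=I$, and let $\tau_n=\tau$ be any constant in $(0,1]$. Writing $s_+=\max\{s,0\}$, put

$$f(x)=\tfrac12(\zeta_1^2+\zeta_2^2)+\tfrac12(\zeta_1+\zeta_2)_+^2+\tfrac12(\zeta_1-\zeta_2)_+^2,$$

$$C=\{x:\zeta_2\ge|\zeta_1|\},\qquad B_1x=(0,\partial_2f(x)),\qquad Gx=\{(0,-6)\}.$$

The function $f$ is $1$-strongly convex and has a Lipschitz gradient. It is even in $\zeta_2$, so $\partial_2f$ vanishes exactly on the horizontal axis. Hence $V=\nabla f^*\circ(\nabla f-B_1)$ takes values on that axis, while the values of $B_1$ are vertical. Thus $B_1$ is Bregman inverse strongly monotone.

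The mapping $S=S_{1,n}$ is given by

$$\nabla f(Sx)=\big(\partial_1f(x),\ (1-\tau)\partial_2f(x)+6\tau\big). \tag{16}$$

It is continuous, so (H3) holds. On $C$ we have

$$f(x)=\zeta_1^2+\zeta_1\zeta_2+\zeta_2^2,\qquad\nabla f(x)=(2\zeta_1+\zeta_2,\ \zeta_1+2\zeta_2).$$

Therefore $\Gamma=\{x\in C:\zeta_1+2\zeta_2=6\}$. Take $u=x_0=x_1=0$. On $\Gamma$ we have $D(x,u)=f(x)=9+\frac34\zeta_1^2$, so $p=\operatorname{Proj}^f_\Gamma u=(0,3)$.

Now consider the closed ray $\Lambda=\{s(-1,2):s\ge0\}\subset C$. The gradient $\nabla f$ maps it onto $\{0\}\times[0,\infty)$. By (16) and induction, every $x_n$ lies in $\Lambda$. Since $p\notin\Lambda$, the iterates do not converge to $p$.

For $\tau=1$ the failure of (H2) can be seen directly. If $x=(-\frac32,3)$, then $Sx=(-2,4)$ and $D(p,Sx)=3>\frac94=D(p,x)$. This also disproves [1, Lemma 1(iii)].

The table compares the two proofs.

| Task | In [1] | Here |
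|---|---|---|
| Boundedness of the iterates | Separate induction | Needed only along the indices in (13), where it is immediate |
| Losses in the averaging steps | Gauge of uniform convexity of $f^*$ | Identity (5) |
| Vanishing of the differences | A chain of separate limits | One residual $R_n$ |
| Choice of indices | Lemma of Saejung and Yotkaew | Indices with $s_n\ge\varepsilon$ |
| Identification of the limit | Variational characterization of $\operatorname{Proj}^f_\Gamma$ | Minimality of $D(p,u)$ |

The general theorems of [6, 7] also use a boundedness stage and an index lemma. To apply them here, one would further have to extend them to general $f$, handle the inertial term, and prove counterparts of Lemmas 4 and 5.

## 6. Conclusion

The convergence theorem of [1] fails as printed. It becomes true once the three properties (H1)–(H3) used in its proof are assumed, and none of them can be omitted. The corrected theorem follows from the descent inequality (9) and one weak limit argument. For step sizes in the ranges of Proposition 1, (H2) and (H3) hold for cocoercive operators, and for Bregman inverse strongly monotone operators that share a zero with $G$.
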